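# Stable Wasserstein Covariance for Multivariate Random Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein covariance of Petersen & Müller (2019) quantifies dependence between random densities on the line. Its extension to multivariate domains and to other metrics was left open. We show that the direct extension by parallel transport need not give a positive semidefinite matrix, and we construct a replacement for distributions supported in a fixed ball of $\mathbb R^m$. It is defined through a convex relaxation of optimal transport, gives positive semidefinite matrices with Wasserstein variances on the diagonal, vanishes under independence, and agrees with the original when $m=1$. If two random distributions are within $\delta$ in root mean squared Wasserstein distance, the variance it assigns to their difference is $O\{\delta^2\log(1/\delta)\}$, without regularity assumptions. For $m\ge3$ this order is optimal among all covariances that satisfy four basic axioms; for $m=2$ optimality remains open. A $U$-statistic estimates the covariance matrix and is asymptotically normal when the density estimation error is small enough. We also characterize the separable metric spaces that carry a covariance with Lipschitz stability. For clouds of $N$ points in any dimension $m\ge3$, the best Lipschitz constant is of order $(\log N)^{1/2}$.

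## 1. Introduction

When several distributions are recorded for each subject, a joint analysis starts with their covariance matrix. For densities on the line, Petersen & Müller (2019) defined such a matrix by parallel transport in the Wasserstein geometry and derived its large-sample theory. Minimax rates for the associated quantile covariance kernel have since been found (Bourarach et al., 2026). This work rests on the fact that quantile functions embed univariate distributions isometrically in a Hilbert space. No such embedding exists for multivariate distributions, and Petersen & Müller (2019) closed by asking for an extension to multivariate domains and for analogous covariances under other metrics.

The available proposals each give up something. Parallel transport has been used on Riemannian manifolds (Soto et al., 2026), but in Wasserstein space it can produce an indefinite matrix for three planar densities, as we show below. The metric covariance of Dubey & Müller (2020) is guaranteed to be positive semidefinite when the squared metric is of negative type, which again means an isometric Hilbert embedding. Distance covariance (Lyons, 2013) measures dependence without a sign. One can also represent each distribution by the optimal map from a fixed reference (Wang et al., 2013). This changes the variances, and for a uniform reference on a convex body in dimension at least two the representation is only Hölder continuous, with sharp exponent $1/3$ (OpenAI, 2026). See Letrouit & Mérigot (2026) for further embedding results, and Andoni et al. (2018) for strong obstructions to Hilbert embeddings in dimension three.

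Our starting point is that a covariance does not need an embedding. It needs a way to subtract two objects: an antisymmetric Hilbert-valued function $x\ominus y$ whose norm is the distance from $x$ to $y$. Every covariance satisfying four axioms yields such a function, and every continuous such function yields a covariance. The main result constructs $\mu\ominus\nu$ for all distributions on a ball, from an explicit convex program. The construction does not depend on the data or on their law, and it is Lipschitz in both arguments up to the square root of a logarithm. In dimension at least three this factor cannot be reduced. We then extend the estimation theory of Petersen & Müller (2019) to bounded multivariate domains, without assuming unique barycenters or smooth transport maps.

Several ingredients are borrowed. Building correlations from antisymmetric scores goes back to Daniels (1944). Our lower bound uses a quantitative variant of the construction of Andoni et al. (2018). The duality in Theorem 1 follows Linial et al. (1995) and Naor (2014). The proof of Theorem 5 combines the Markov type inequality of Andoni et al. (2018) with the device, used for normed spaces by Naor (2021), of running a Markov chain for a logarithmic time.

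Throughout, $A$ denotes a positive absolute constant whose value may change from line to line.

## 2. Wasserstein Covariance on Multivariate Domains

### 2.1. The Wasserstein Metric and Parallel Transport

Let $I\subset\mathbb R^m$ be the closed ball of diameter one centred at the origin, and let $\mathcal P(I)$ be the set of probability measures on $I$. Other bounded domains are covered by rescaling. The squared Wasserstein distance $d_W^2(\mu,\nu)$ is the minimum of $E|X-Y|^2$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.

Let $\mathfrak F_j$ be random densities with Wasserstein barycenters $f_{\oplus,j}$. Write $T_j$ for the optimal map from $f_{\oplus,j}$ to $\mathfrak F_j$, and $T_{\oplus,jk}$ for the optimal map from $f_{\oplus,k}$ to $f_{\oplus,j}$. The covariance of Petersen & Müller (2019) is

$$
E\int\big\langle (T_j-\mathrm{id})\circ T_{\oplus,jk}(u),\,(T_k-\mathrm{id})(u)\big\rangle\, f_{\oplus,k}(u)\,du. \tag{1}
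$$

For $m=1$ it equals $\int_0^1\mathrm{cov}\{F_j^{-1}(t),F_k^{-1}(t)\}\,dt$, where $F_j^{-1}$ is the quantile function of $\mathfrak F_j$. The expression makes sense for $m\ge2$, but it no longer defines a covariance matrix.

*Example 1.* For $a\in\mathbb R^2$, let $\mu_a=\mu_{-a}$ be uniform on two small discs centred at $\pm a$. If $\langle a,b\rangle>0$ and the discs are small enough, monotonicity of optimal plans forces the optimal map from $\mu_a$ to $\mu_b$ to translate the disc at $\pm a$ to the disc at $\pm b$. Let $e_1,e_2,e_3$ have length $1/4$ and angles $0,\pi/3,2\pi/3$. Set $\mathfrak F_j=\mu_{e_j+\sigma v}$, where $v$ is a small vector and $\sigma$ is one fair random sign. The barycenter of $\mathfrak F_j$ is the geodesic midpoint $\mu_{e_j}$, and $T_j-\mathrm{id}=\pm\sigma v$ on the disc at $\pm e_j$. Since $\langle e_1,e_2\rangle$ and $\langle e_2,e_3\rangle$ are positive while $\langle e_1,e_3\rangle$ is negative, (1) gives

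$$
|v|^2\begin{pmatrix}1&1&-1\\1&1&1\\-1&1&1\end{pmatrix}.
$$

The vector $(1,-1,1)$ has eigenvalue $-|v|^2$.

### 2.2. Covariances and Difference Maps

Let $(\mathcal M,d)$ be a separable metric space. Random elements of $\mathcal M$ are assumed to have finite second moments. Following Dubey & Müller (2020), put $\mathrm{var}(X)=E\,d^2(X,X')/2$, where $X'$ is an independent copy of $X$.

**Definition 1.** A *covariance* on $\mathcal M$ is a real function $C(X,Y)$ of the joint law of $(X,Y)$ such that

1. every matrix $\{C(X_j,X_k)\}_{j,k\le p}$ is symmetric and positive semidefinite;
2. $C(X,X)=\mathrm{var}(X)$;
3. $C(X,Y)=0$ if $X$ and $Y$ are independent;
4. $C(X,Y)=-\mathrm{var}(X)$ if $(X,Y)$ equals $(x,y)$ or $(y,x)$ with probability $1/2$ each.

The last axiom gives the covariance a sign. It follows from the second and third whenever $C$ is affine in the joint law for fixed marginals, as is any expected inner product of deviations from a mean.

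The variance that $C$ assigns to the difference of $X$ and $Y$ is

$$
\Delta_C(X,Y)=C(X,X)+C(Y,Y)-2C(X,Y).
$$

It controls the effect of measurement error, because $|C(X,Z)-C(Y,Z)|^2\le\Delta_C(X,Y)\,\mathrm{var}(Z)$. We call $C$ *$L$-stable* if $\Delta_C(X,Y)\le L^2E\,d^2(X,Y)$ for all $X,Y$. The usual covariance in a Hilbert space is $1$-stable.

For pairs $z=(x,y)$ and $z'=(x',y')$, write

$$
\bar z=(y,x),\qquad D(z)=d(x,y),\qquad \rho(z,z')=d(x,x')+d(y,y').
$$

Lipschitz constants of functions of pairs refer to $\rho$. A function is *odd* if $F(\bar z)=-F(z)$. A *difference map* is an odd map $\Phi$ from $\mathcal M^2$ to a Hilbert space with $\|\Phi(z)\|=D(z)$. We write $x\ominus y=\Phi(x,y)$. With a continuous difference map we associate

$$
C_\Phi(X,Y)=\tfrac12E\langle X\ominus X',\,Y\ominus Y'\rangle, \tag{2}
$$

where $(X',Y')$ is an independent copy of $(X,Y)$.

The existence of a stable covariance can be expressed through distances alone. Let $S$ be a finite set of pairs of distinct points that is closed under $z\mapsto\bar z$. A *network* on $S$ consists of probabilities $\alpha(z)>0$ and symmetric weights $\beta(z,z')\ge0$, with $\alpha(\bar z)=\alpha(z)$ and $\beta(\bar z,\bar z')=\beta(z,z')$. Call it *expanding* if every odd $f:S\to\mathbb R$ satisfies

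$$
\sum_z\alpha(z)f(z)^2\le\sum_{\{z,z'\}}\beta(z,z')\{f(z)-f(z')\}^2. \tag{3}
$$

**Theorem 1.** *For every continuous difference map on a separable metric space $\mathcal M$, (2) is a covariance. If one of the following statements holds with a constant $L\ge1$, then the other two hold with $2L$.*

(a) *There is an $L$-stable covariance on $\mathcal M$.*

(b) *There is an $L$-Lipschitz difference map on $\mathcal M$.*

(c) *Every expanding network satisfies*

$$
\sum_z\alpha(z)D(z)^2\le L^2\sum_{\{z,z'\}}\beta(z,z')\rho(z,z')^2. \tag{4}
$$

Thus restricting attention to covariances of the form (2) costs at most a constant factor in stability. Condition (c) is a signed version of a nonlinear spectral gap inequality. The unsigned inequality is dual to embeddings that are adapted to one law and preserve distances on average (Naor, 2014). A difference map preserves every distance and serves all laws at once.

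### 2.3. Construction by Relaxed Optimal Transport

We now construct a difference map on $\mathcal P(I)$. Fix a scale $0<r\le1$ and set

$$
\kappa=(500m)^{-1/2},\qquad B=(\kappa r)^{-2m-2},\qquad \tau=1/\log B,\qquad q=1+\tau.
$$

For $w=(x,y)\in\mathbb R^{2m}$, let $\varphi_w$ be the Gaussian density on $\mathbb R^{2m}$ with mean $w$ and independent coordinates of standard deviation $s(w)=\kappa(|x-y|^2+r^2)^{1/2}$. For a probability measure $\gamma$ on $\mathbb R^{2m}$, define

$$
a_\gamma(u,v)=|u-v|^2\int\varphi_w(u,v)\,\gamma(dw).
$$

This function records where the plan $\gamma$ incurs its cost, after each movement of mass has been blurred in proportion to its length.

Write $M_2$ for the second moment and $\preceq$ for the convex order. By Strassen (1965), $\mu\preceq\mu'$ if and only if there is a coupling of $X\sim\mu$ and $X'\sim\mu'$ with $E(X'\mid X)=X$. For this coupling, $E|X'-X|^2=M_2(\mu')-M_2(\mu)$. Given $z=(\mu,\nu)$, minimize

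$$
J_z(\gamma)=\int|x-y|^2\,d\gamma+800\{M_2(\gamma)-M_2(\mu)-M_2(\nu)\}+\int a_\gamma(u,v)^q\,du\,dv \tag{5}
$$

over all $\gamma$ with finite second moment whose marginals satisfy $\mu\preceq\gamma_1$ and $\nu\preceq\gamma_2$. This is a convex problem. A minimizer exists, and all minimizers give the same function $a_\gamma$, which we denote by $a_z$. Define the odd map

$$
F_r(z)(u,v)=a_z(u,v)^{q/2}-a_z(v,u)^{q/2},\qquad F_r(z)\in L^2(\mathbb R^{2m}).
$$

The exponent $q$ supplies strict convexity of strength $\tau$ while changing the cost by a bounded factor, and the power $q/2$ is the classical Mazur map. Strict convexity concerns mixtures of distributions, whereas the Wasserstein metric concerns displacements. The relaxed marginal constraints link the two: the mixture of the solutions for two pairs is admissible for their geodesic midpoint. The relaxation is in the spirit of Lasry & Lions (1986). Variance minimization under convex order constraints also appears in Bołbotowski & Bouchitté (2024).

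To combine scales, let $Z_j=\{z:2^{j-1}<D(z)<2^{j+1}\}$ for integers $j$. Put $\chi_j(z)=\cos[\pi\{\log_2D(z)-j\}/2]$ on $Z_j$ and $\chi_j(z)=0$ elsewhere. For $D(z)>0$, define the unit vector

$$
U(z)=\Big(\chi_j(z)\,F_{2^{j-1}}(z)/\|F_{2^{j-1}}(z)\|\Big)_j, \tag{6}
$$

where components with $\chi_j(z)=0$ are zero. At most two components remain, and their denominators are positive by Lemma 4 in the Appendix.

Finally we match the univariate definition. Let $G(\mu,\nu)\in L^2[0,1]^m$ be the vector of differences between the $m$ marginal quantile functions of $\mu$ and of $\nu$, so that $\|G\|\le D$. Set $\mu\ominus\mu=0$ and otherwise

$$
\mu\ominus\nu=\Phi(z)=D(z)\frac{H(z)}{\|H(z)\|},\qquad H=\big(G,\,(D-\|G\|)U\big). \tag{7}
$$

We write $\mathrm{cov}_W$ for the resulting covariance (2).

**Theorem 2.** *For every $m\ge1$, (7) is a difference map on $\mathcal P(I)$. Whenever $D_*=\max\{D(z),D(z')\}>0$,*

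$$
\|\Phi(z)-\Phi(z')\|^2\le Am^2\log(2m/D_*)\,\rho(z,z')^2. \tag{8}
$$

*The function $\mathrm{cov}_W$ is a covariance. If $E\,d_W^2(\mathfrak F_1,\mathfrak F_2)\le\delta^2$ with $0<\delta\le1$, then*

$$
\Delta_{\mathrm{cov}_W}(\mathfrak F_1,\mathfrak F_2)\le Am^2\delta^2\log(2m/\delta). \tag{9}
$$

*If each of $\mathfrak F_1$ and $\mathfrak F_2$ has a nonrandom copula, then $\mathrm{cov}_W(\mathfrak F_1,\mathfrak F_2)$ is the sum over the $m$ coordinates of the univariate Wasserstein covariances of their marginals. In particular, it equals (1) when $m=1$.*

### 2.4. Optimality of the Logarithmic Factor

In dimension three or more, every covariance assigns a correlation that is negative or close to zero to some pair of nearly identical random densities.

**Theorem 3.** *Let $m\ge3$, and let $C$ be any covariance on $\mathcal P(I)$, or only on the subset of infinitely differentiable densities. For each $0<\eta<1$ there are $c_\eta,\delta_\eta>0$, depending only on $\eta$, such that for every $0<\delta<\delta_\eta$ there are two-valued smooth random densities with*

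$$
d_W(\mathfrak F_1,\mathfrak F_2)\le\delta,\qquad \min_j\mathrm{var}(\mathfrak F_j)\ge c_\eta\delta^2\log(1/\delta),\qquad \frac{C(\mathfrak F_1,\mathfrak F_2)}{\{\mathrm{var}(\mathfrak F_1)\mathrm{var}(\mathfrak F_2)\}^{1/2}}\le\eta .
$$

Taking $\eta=1/2$ gives $\Delta_C(\mathfrak F_1,\mathfrak F_2)\ge c_{1/2}\,\delta^2\log(1/\delta)$. So for fixed $m\ge3$ the order in (9) is optimal, and no covariance on $\mathcal P(I)$ is $L$-stable for any $L$.

*Remark 1.* One may prefer the Fréchet variance $\sigma_X^2=\inf_xE\,d^2(X,x)$ on the diagonal. To obtain it, multiply the correlation defined by $C$ by $\sigma_X\sigma_Y$. Since $\sigma_X^2\le2\,\mathrm{var}(X)$ and $(\sigma_X-\sigma_Y)^2\le E\,d^2(X,Y)$, the new variance of the difference is at most $2\Delta_C(X,Y)+E\,d^2(X,Y)$. Hence (9) persists. Theorem 3 also persists, because its proof uses only variables with two equally likely values, for which the two variances agree in Wasserstein space.

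## 3. Estimation of the Covariance Matrix

### 3.1. Density Estimation

Let $f_i=(f_{i1},\dots,f_{ip})$, $i=1,\dots,n$, be independent copies of a random vector $(\mathfrak F_1,\dots,\mathfrak F_p)$ in $\mathcal P(I)^p$. The target is the matrix $\Sigma$ with entries $\Sigma_{jk}=\mathrm{cov}_W(\mathfrak F_j,\mathfrak F_k)$. Typically each $f_{ij}$ is seen only through a sample of size at least $N$, from which an estimate $\hat f_{ij}$ is formed.

**Assumption 1.** The estimates lie in $\mathcal P(I)$ and satisfy $E\,d_W^2(\hat f_{ij},f_{ij})\le b_N^2$ for all $i,j$, where $0<b_N\le1$.

Empirical measures of independent draws satisfy this with $b_N=O(N^{-1/4})$ for $m\le3$ and $b_N=O(N^{-1/m})$ for $m\ge5$ (Fournier & Guillin, 2015). The assumption allows the estimation errors to be dependent.

### 3.2. Covariance Estimation

Expression (2) suggests the estimator

$$
\hat\Sigma_{jk}=\frac1{n(n-1)}\sum_{i<l}\big\langle\hat f_{ij}\ominus\hat f_{lj},\,\hat f_{ik}\ominus\hat f_{lk}\big\rangle .
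$$

It is positive semidefinite and requires no barycenter. For $m=1$ it is the estimator of Petersen & Müller (2019) multiplied by $n/(n-1)$.

**Theorem 4.** *Suppose Assumption 1 holds, and put $e_N=b_N\log^{1/2}(2m/b_N)$. For all $n\ge2$ and all $p$,*

$$
\max_{j,k}\{E(\hat\Sigma_{jk}-\Sigma_{jk})^2\}^{1/2}\le n^{-1/2}+Am\,e_N. \tag{10}
$$

*For a fixed law of $f_1$, it follows that $\|\hat\Sigma-\Sigma\|_F=O_p(n^{-1/2}+e_N)$ in the Frobenius norm. If also $n^{1/2}e_N\to0$, then $n^{1/2}(\hat\Sigma-\Sigma)$ converges weakly to a centred Gaussian matrix. Its entries have the same covariances as the variables*

$$
g_{jk}=E\big(\langle f_{1j}\ominus f_{2j},\,f_{1k}\ominus f_{2k}\rangle\mid f_1\big).
$$

*In the last two assertions $e_N$ may be replaced by $b_N$ if $E\{\log(1/D_j);\,D_j>0\}<\infty$ for each $j$, where $D_j=d_W(f_{1j},f_{2j})$.*

Under the logarithmic moment condition, the rate $n^{-1/2}+b_N$ has the same form as in one dimension.

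Bound (10) also covers a continuously indexed process with $E\,d_W^2\{\mathcal F(y),\mathcal F(y')\}\le L^2(y-y')^2$ on $[0,1]$, observed at $p\ge2$ equally spaced indices. Use the estimate at the nearest observed index. Then (10) holds at every point of the covariance surface, with $b_N$ replaced by $\min(1,b_N+L/p)$.

## 4. Applications to Other Spaces

### 4.1. Point Clouds in Arbitrary Dimension

Sometimes the observed point clouds are themselves the objects of interest. Let $\mathcal P_N(\mathbb R^m)$ consist of the measures that put mass $1/N$ on each of $N$ points, not necessarily distinct. Here the stability constant depends on neither the dimension nor the size of the domain.

**Theorem 5.** *For all $N\ge2$ and $m\ge1$, the space $(\mathcal P_N(\mathbb R^m),d_W)$ carries an $A(\log N)^{1/2}$-stable covariance. If $m\ge3$, every $L$-stable covariance on it has $L\ge A^{-1}(\log N)^{1/2}$.*

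The upper bound is proved by duality. Unlike Theorem 2, it is not constructive.

### 4.2. Manifolds, Trees and Graphs

A space *threshold-embeds* in Hilbert space with constant $K\ge1$ if, for every $r>0$, there is a $1$-Lipschitz Hilbert-valued map $\psi_r$ with $\|\psi_r(x)-\psi_r(y)\|\ge r/K$ whenever $d(x,y)\ge r$. Doubling spaces and planar graph metrics have this property; see Ding et al. (2013).

**Corollary 1.** *A separable metric space that threshold-embeds in Hilbert space with constant $K$ carries an $AK$-stable covariance.*

This applies to compact connected Riemannian manifolds, with no restriction on the supports of the random elements. It also applies to weighted trees and planar graphs, with an absolute constant.

## 5. Discussion

On a bounded multivariate domain, one can keep positive semidefiniteness, the Wasserstein variances and the univariate definition. In dimension at least three, the smallest possible loss of stability is a factor of order $\log^{1/2}(1/\delta)$ on the scale of distances. What is given up is the interpretation through tangent vectors at the barycenters. The covariance $\mathrm{cov}_W$ instead measures whether two subjects differ by similar movements of mass in both components.

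The axioms do not determine a unique covariance. Ours depends on the constants in (5), on the choice of ball and, through $G$, on the coordinate axes. We have not studied the numerical solution of (5), and we do not claim that the estimation rates or the powers of $m$ are optimal. Our lower bound uses three dimensions to route the edges of a graph without crossings. For $m=2$ the upper bounds hold, but we have not determined whether any unbounded factor is needed.

## Appendix: Proofs

When two pairs $z,z'$ are in play, we abbreviate $D=D(z)$, $D'=D(z')$, $\rho=\rho(z,z')$, and likewise for other functions. The triangle inequality gives $|D-D'|\le\rho$.

### A.1. Normalization and Combination of Scales

For unit vectors $U,U'$ and $c,c'\ge0$,

$$
\|cU-c'U'\|^2=(c-c')^2+cc'\|U-U'\|^2. \tag{A1}
$$

Suppose $F$ is odd and $\|F\|\ge D/c$. Applying (A1) twice shows that $\Phi=DF/\|F\|$, set to zero where $D=0$, is a difference map with

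$$
\|\Phi-\Phi'\|^2\le\rho^2+c^2\|F-F'\|^2. \tag{A2}
$$

If $DD'=0$, every difference map satisfies $\|\Phi-\Phi'\|\le\rho$, so this case needs no further attention.

**Lemma 1.** *In any metric space, suppose $F_j$ is an odd $L_j$-Lipschitz Hilbert-valued map on $Z_j$ with $\|F_j\|\ge D$. Let $U=(\chi_jF_j/\|F_j\|)_j$. Then $DU$ is a difference map and*

$$
\|DU-D'U'\|^2\le(7+L_*^2)\rho^2,
$$

*where $L_*$ is the largest $L_j$ for which $z,z'\in Z_j$, or zero if there is no such $j$.*

*Proof.* We have $\sum_j\chi_j^2=1$, so $\|U\|=1$. With $U_j=F_j/\|F_j\|$, (A1) gives

$$
\|DU-D'U'\|^2=(D-D')^2+DD'\sum_j(\chi_j-\chi_j')^2+\sum_j\chi_j\chi_j'\,DD'\|U_j-U_j'\|^2.
$$

The vector $(\chi_j)_j$ is a $(\pi/2)$-Lipschitz function of $\log_2D$, and $DD'\log^2(D/D')\le(D-D')^2$. Hence the middle term is at most $6\rho^2$. In the last term, $DD'\|U_j-U_j'\|^2\le\|F_j-F_j'\|^2$ by (A1), and $\sum_j\chi_j\chi_j'\le1$. ∎

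### A.2. Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Let $Z$ be a set of pairs of distinct points, closed under reversal. If every expanding network on a finite subset of $Z$ satisfies (4), then there is an odd $L$-Lipschitz Hilbert-valued map $F$ on $Z$ with $\|F\|\ge D$.*

*Proof.* First let $Z$ be finite. Let $\mathcal K$ be the closed convex cone of Gram matrices of odd maps, and put $\Delta_K(z,z')=K(z,z)+K(z',z')-2K(z,z')$. The subset $\mathcal K_L$ on which $\Delta_K\le L^2\rho^2$ is convex. It is compact because $4K(z,z)=\Delta_K(z,\bar z)\le4L^2D^2$.

Suppose no $K\in\mathcal K_L$ has $K(z,z)\ge D(z)^2$ for all $z$. Strict separation gives probabilities $\alpha$ with

$$
\max_{K\in\mathcal K_L}\sum\alpha(z)K(z,z)<\sum\alpha D^2.
$$

We may perturb and symmetrize $\alpha$ to make it positive and invariant under reversal. The matrix $K=0$ satisfies the constraints strictly for $z\ne z'$. Lagrange duality therefore gives $\beta\ge0$ with

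$$
\sum\alpha(z)K(z,z)-\sum\beta\,(\Delta_K-L^2\rho^2)<\sum\alpha D^2\qquad(K\in\mathcal K).
$$

Since $\Delta_K$ and $\rho$ are invariant under reversal, we may symmetrize $\beta$ too. Taking $K=tff^{\mathsf T}$ with $f$ odd and $t\to\infty$ shows that the network is expanding. Taking $K=0$ contradicts (4).

For general $Z$, the kernels with $|K(z,z')|\le L^2DD'$ form a compact set under pointwise convergence. Each required property is a closed condition on finitely many entries. By the finite case, some kernel has all of them, and we take $F$ to be its feature map. ∎

*Proof of Theorem 1.* The first two axioms are immediate from (2). If $X$ and $Y$ are independent, so are $X\ominus X'$ and $Y\ominus Y'$, and both have mean zero by oddness. In the situation of the fourth axiom, $Y\ominus Y'=-(X\ominus X')$. So $C_\Phi$ is a covariance. Moreover,

$$
\Delta_{C_\Phi}(X,Y)=\tfrac12E\|\Phi(X,X')-\Phi(Y,Y')\|^2,\qquad E\rho\{(X,X'),(Y,Y')\}^2\le4E\,d^2(X,Y). \tag{A3}
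$$

Thus (b) implies (a) with constant $2^{1/2}L$.

Conversely, let $C$ be any covariance. Toss one fair coin, and for $z=(x,y)$ let $X_z$ be $x$ on heads and $y$ on tails. By the first axiom there is a Hilbert-valued map with

$$
\langle\Phi(z),\Phi(z')\rangle=4C(X_z,X_{z'}). \tag{A4}
$$

The second axiom gives $\|\Phi(z)\|=D(z)$. The fourth gives $\langle\Phi(z),\Phi(\bar z)\rangle=-D(z)^2$, so $\Phi$ is a difference map. If $C$ is $L$-stable, then $\|\Phi-\Phi'\|^2=4\Delta_C(X_z,X_{z'})\le2L^2\rho^2$. Thus (a) implies (b) with constant $2^{1/2}L$.

Summing (3) over the coordinates of $\Phi$ shows that (b) implies (c) with the same constant. By Lemma 2 and (A2), (c) implies (b) with constant $(1+L^2)^{1/2}\le2^{1/2}L$. ∎

*Proof of Corollary 1.* Apply Lemma 1 to $F_j(x,y)=4K\{\psi_r(x)-\psi_r(y)\}$ with $r=2^{j-1}$, and then Theorem 1. ∎

### A.3. Proof of Theorem 2

Fix $r$, and note that $0<\tau<1$. For a random vector $W$ with law $\gamma$, write $R(W)=\int a_\gamma^q$.

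**Lemma 3.** *Every $\gamma$ satisfies $a_\gamma\le B$, and hence $a_\gamma^\tau\le e$. If $W$ and $\xi$ are jointly distributed in $\mathbb R^{2m}$, with $E|W|^2<\infty$ and $|\xi|\le1$, then*

$$
R(W+\xi)+R(W-\xi)-2R(W)\le Am\,E|\xi|^2.
$$

*Proof.* Put $h_w(u,v)=|u-v|^2\varphi_w(u,v)$, and write $(u,v)=w+s\zeta$ with $s=s(w)\ge\kappa r$. Then

$$
|u-v|^2\le s^2(2\kappa^{-2}+4|\zeta|^2). \tag{A5}
$$

Therefore $h_w\le(2\pi)^{-m}s^{2-2m}(2\kappa^{-2}+3)\le\kappa^{-2}(\kappa r)^{2-2m}\le B$, which proves the first claim.

Now fix $w$ and $\xi=(\xi_1,\xi_2)$, and let dots denote derivatives in $t$ along $w+t\xi$, with $(u,v)$ held fixed. We have $\dot s^2\le\kappa^2|\xi_1-\xi_2|^2=\dot s^2+s\ddot s$. So both $\dot s^2$ and $s\ddot s$ lie in $[0,2\kappa^2|\xi|^2]$. The score $S=\dot h/h$ satisfies

$$
sS=\langle\zeta,\xi\rangle+\dot s(|\zeta|^2-2m),
$$

$$
s^2\dot S=-|\xi|^2-4\dot s\langle\zeta,\xi\rangle+(s\ddot s-\dot s^2)(|\zeta|^2-2m)-2\dot s^2|\zeta|^2.
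$$

Under the density $\varphi_{w+t\xi}$ the vector $\zeta$ is standard Gaussian. Since $m\kappa^2\le1$, we get $\|sS\|_{L^4}\le A|\xi|$ and $\|s^2\dot S\|_{L^2}\le A|\xi|^2$ under this density. By (A5), the $L^2$ norm of $|u-v|^2$ is at most $Ams^2$. As $\ddot h=h(S^2+\dot S)$, the Cauchy–Schwarz inequality gives

$$
\int(|\ddot h|+\dot h^2/h)\,du\,dv\le Am|\xi|^2. \tag{A6}
$$

For random $(W,\xi)$, let $a_t=E\,h_{W+t\xi}$. At each $(u,v)$ with $u\ne v$, this is positive and can be differentiated twice under the expectation, because the displayed formulas and $s\ge\kappa r$ show that $\dot h$ and $\ddot h$ are bounded. Cauchy–Schwarz gives $\dot a_t^2/a_t\le E(\dot h^2/h)$, so

$$
\partial_t^2a_t^q=q\,a_t^\tau(\ddot a_t+\tau\dot a_t^2/a_t)\le2e\,E(|\ddot h|+\dot h^2/h).
$$

Insert this in $a_1^q+a_{-1}^q-2a_0^q=\int_{-1}^1(1-|t|)\,\partial_t^2a_t^q\,dt$, integrate over $(u,v)$, and use (A6). ∎

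**Lemma 4.** *Problem (5) has a minimizer, $a_z$ is unique, and $F_r$ is odd. If $D(z)\ge r$, then $\|F_r(z)\|\ge D(z)/10$.*

*Proof.* The three terms of (5) are nonnegative, so a minimizing sequence has bounded second moments. A subsequence converges weakly, together with its first moments. The convex order constraints pass to the limit, since they can be tested on Lipschitz convex functions. The functions $a_\gamma$ converge pointwise, because $w\mapsto\varphi_w(u,v)$ is bounded and continuous. By lower semicontinuity of the quadratic terms and Fatou's lemma, the limit is a minimizer. Strict convexity of $a\mapsto a^q$ gives uniqueness of $a_z$. Uniqueness gives $a_{\bar z}(u,v)=a_z(v,u)$, so $F_r$ is odd.

Let $D\ge r$. An optimal coupling $\gamma$ of $\mu$ and $\nu$ is admissible and has $\int a_\gamma=D^2+2(D^2+r^2)/500\le1.008D^2$. By Lemma 3, the minimum of $J_z$ is at most $(1+1.008e)D^2\le4D^2$.

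Let $W=(X,Y)$ follow a minimizer, and put $(X^*,Y^*)=W+s(W)\zeta$ with $\zeta$ an independent standard Gaussian vector. Let $f$ be the density of $(X^*,Y^*)$, so that $a=a_z=|u-v|^2f$. The bound on the minimum gives

$$
E|X-Y|^2\le4D^2,\qquad E|W|^2-M_2(\mu)-M_2(\nu)\le D^2/200,
$$

and hence $E|X^*-X|^2=E|Y^*-Y|^2\le D^2/100$. It follows that $\int a\le4.02D^2$ and $E(|X^*|^2+|Y^*|^2)\le1$. With Strassen's couplings, it also follows that

$$
d_W\{\mu,\mathrm{law}(X^*)\}+d_W\{\nu,\mathrm{law}(Y^*)\}\le0.3D.
$$

Projecting $X^*$ and $Y^*$ onto $I$ does not increase these distances. So the projected laws are at least $0.7D$ apart.

Write $\tilde f(u,v)=f(v,u)$, and define $\tilde a$ likewise. The two marginals of $\min(f,\tilde f)$ are equal. Leaving this mass in place and moving the rest according to $(f-\tilde f)_+$ therefore couples $X^*$ with $Y^*$. After projection,

$$
0.49D^2\le\int\min(|u-v|^2,1)(f-\tilde f)_+\le\frac12\int_\Omega|a-\tilde a|+\int\min(1/B,f),
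$$

where $\Omega=\{\max(a,\tilde a)\ge1/B\}$. Splitting at radius $4/r$ bounds the last integral by $(8/r)^{2m}/B+r^2/16\le D^2/8$.

For $a\ge b\ge0$ we have $a^{q/2}-b^{q/2}\ge a^{\tau/2}(a^{1/2}-b^{1/2})$. Hence $|a^{1/2}-\tilde a^{1/2}|\le e^{1/2}|F_r(z)|$ on $\Omega$. By Cauchy–Schwarz,

$$
0.365D^2\le\frac12\int_\Omega|a-\tilde a|\le(4.02e)^{1/2}D\,\|F_r(z)\|,
$$

and the claim follows. ∎

**Lemma 5.** *For all $z_+,z_-\in\mathcal P(I)^2$,*

$$
\|F_r(z_+)-F_r(z_-)\|^2\le Am\tau^{-1}\rho(z_+,z_-)^2.
$$

*Proof.* Write $z_\pm=(\mu_\pm,\nu_\pm)$ and $\mathcal J(z)=\min J_z$. Take optimal couplings $(X_+,X_-)$ of $\mu_\pm$ and $(Y_+,Y_-)$ of $\nu_\pm$, and write

$$
X_\pm=X_0\pm\xi_1,\qquad Y_\pm=Y_0\pm\xi_2,\qquad \xi=(\xi_1,\xi_2).
$$

Then $|\xi|\le1$ and $E|\xi|^2\le\rho(z_+,z_-)^2/4$. Let $z_0=(\mu_0,\nu_0)$ consist of the laws of $X_0$ and $Y_0$. We bound $\mathcal J(z_0)$ from both sides.

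First, let $\gamma_0$ be a minimizer for $z_0$. By Strassen's theorem there is an $X$, distributed as the first marginal of $\gamma_0$, with $E(X\mid X_0)=X_0$. Take it conditionally independent of $(X_+,X_-)$ given $X_0$. Construct $Y$ in the same way, and glue the two triples so that $W=(X,Y)$ has law $\gamma_0$. Then $E(X\pm\xi_1\mid X_\pm)=X_\pm$ and $(X\pm\xi_1)-X_\pm=X-X_0$, and similarly for $Y$. So the law of $W\pm\xi$ is admissible for $z_\pm$, and the middle term of (5) is unchanged. Averaged over the two signs, the first term increases by $E|\xi_1-\xi_2|^2$. Lemma 3 handles the third term and gives

$$
\tfrac12\{\mathcal J(z_+)+\mathcal J(z_-)\}\le\mathcal J(z_0)+Am\,E|\xi|^2. \tag{A7}
$$

Second, let $\gamma_\pm$ be minimizers for $z_\pm$, with functions $a_\pm$. Jensen's inequality gives $\mu_0\preceq(\mu_++\mu_-)/2$, and the second moments of these two measures differ by $E|\xi_1|^2$. The same holds for $\nu_0$ with $\xi_2$. So $(\gamma_++\gamma_-)/2$ is admissible for $z_0$, and

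$$
\mathcal J(z_0)\le\tfrac12\{\mathcal J(z_+)+\mathcal J(z_-)\}+800E|\xi|^2-\int\Big\{\frac{a_+^q+a_-^q}2-\Big(\frac{a_++a_-}2\Big)^q\Big\}. \tag{A8}
$$

For $a\ge b>0$, the second derivative of $x^q$ on $[b,a]$ is at least $\tau a^{q-2}$. Also $a^{q/2}-b^{q/2}\le a^{q/2-1}(a-b)$. Thus the integrand in (A8) is at least $(\tau/8)(a_+^{q/2}-a_-^{q/2})^2$. Adding (A7) and (A8) yields

$$
\tau\,\|a_+^{q/2}-a_-^{q/2}\|^2\le Am\,E|\xi|^2.
$$

Finally, $\|F_r(z_+)-F_r(z_-)\|\le2\|a_+^{q/2}-a_-^{q/2}\|$. ∎

*Proof of Theorem 2.* We have $\tau^{-1}\le Am\log(2m/r)$. If $z,z'\in Z_j$, then $r=2^{j-1}$ exceeds $D_*/4$. By Lemmas 4 and 5, Lemma 1 applies to the maps $10F_{2^{j-1}}$, and it shows that $DU$ satisfies (8).

Any coupling of two distributions couples their marginals. So $\|G\|\le D$ and $\|G-G'\|\le\rho$. The map $H$ is odd, $\|H\|\ge2^{-1/2}D$, and (A1) gives

$$
\|H-H'\|^2\le5\rho^2+\|DU-D'U'\|^2.
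$$

Now (A2) proves (8).

Use (8) when $\rho\le D_*$, and use $\|\Phi-\Phi'\|\le2D_*<2\rho$ otherwise. In both cases,

$$
\|\Phi-\Phi'\|^2\le Am^2\omega(\rho^2),\qquad\omega(t)=t\log(16m^2/t). \tag{A9}
$$

In particular $\Phi$ is continuous, so $\mathrm{cov}_W$ is a covariance. The function $\omega$ is increasing and concave on $[0,4]$. Hence (A3) and Jensen's inequality give (9).

If $\mu$ and $\nu$ share a copula, apply their marginal quantile functions to one random vector drawn from it. This coupling has cost $\|G\|^2$. So $D=\|G\|$ and $\mu\ominus\nu=(G,0)$. Substituting in (2) gives the last assertion. ∎

### A.4. Proof of Theorem 3

For every large $k$ there is a $3$-regular bipartite multigraph with $k$ vertices on each side whose second largest adjacency eigenvalue is at most $2^{3/2}$ (Marcus et al., 2018). On functions of mean zero, its lazy random walk has eigenvalues in $[0,\lambda]$, where $\lambda=(1+2^{3/2}/3)/2<1$. Let $d_G$ be the graph distance.

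*Step 1: distributions indexed by the vertices.* Represent an edge from the left vertex $i$ to the right vertex $j$ by the segment

$$
P_{ij}(t)=\big((1-t)i/k,\ tj/k,\ t\big),\qquad0\le t\le1,
$$

and identify vertices with endpoints. Distinct segments meet only at common endpoints. Put $K=96k^3$ and $N_0=3k(K-1)+1$, and let $N\ge N_0$. For each edge, place mass $1/N$ at $P_{ij}(l/K)$ for $l=1,\dots,K-1$. Place $N-N_0$ further such masses at one fixed vertex. Let $\mu_u$ be the probability measure obtained by adding a last mass $1/N$ at the vertex $u$. With $\epsilon^2=1/(KN)$, we claim that

$$
d_W^2(\mu_u,\mu_v)\le3\epsilon^2\ \text{ for adjacent }u,v,\qquad d_W^2(\mu_u,\mu_v)\ge\epsilon^2d_G(u,v)/3\ \text{ for all }u,v. \tag{A10}
$$

For the first bound, shift $K$ masses by one position along the edge. Each moves a distance at most $3^{1/2}/K$.

For the second, let $g=d_G(u,\cdot)$ on the vertices. Extend $g$ continuously along each segment, constant on the outer thirds and linear on the middle third. We show that

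$$
|g(x)-g(y)|\le3K|x-y|^2 \tag{A11}
$$

for $x=P_{ij}(t)$ and $y=P_{i'j'}(t')$ with $t,t'$ multiples of $1/K$. If $|x-y|\ge1/(12k)$, this holds because $0\le g\le2k$. Otherwise, comparing coordinates gives

$$
|t-t'|<1/12,\qquad(1-t)|i-i'|<1/6,\qquad t|j-j'|<1/6.
$$

If $t<1/6$, then $i=i'$ and $t'<1/3$, so $g(x)=g(y)$. The case $t>5/6$ is symmetric. In the remaining case $(i,j)=(i',j')$, and $|g(x)-g(y)|\le3|t-t'|\le3K|t-t'|^2$. This proves (A11). Integrating it against an optimal coupling gives

$$
d_G(u,v)/N=\int g\,d(\mu_v-\mu_u)\le3K\,d_W^2(\mu_u,\mu_v),
$$

which completes (A10).

Regard these measures as measures on $\mathbb R^m$, and convolve them with one smooth density supported in the ball of radius $\epsilon/10$. Their distances do not increase, and they decrease by at most $\epsilon/5$. After centring and scaling by $1/4$, they are smooth densities on $I$, and (A10) holds with other absolute constants.

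*Step 2: a pair with small correlation.* Let $\Phi$ be the difference map (A4) associated with $C$. Put $\Psi(u,v)=\Phi(\mu_u,\mu_v)/d_W(\mu_u,\mu_v)$, with $\Psi(u,u)=0$. Let $u,v$ be independent uniform vertices. Obtain $u',v'$ from them by independent lazy walks of $t$ steps, where $t=t(\eta)$ satisfies $\lambda^t\le\eta/2$. As $\Psi$ is odd, it has mean zero, so

$$
E\langle\Psi(u,v),\Psi(u',v')\rangle\le\lambda^t\le\eta/2.
$$

A ball of radius $R$ in the graph has at most $3\cdot2^R$ vertices. Hence, with probability at least $1-3k^{-1/2}$, both $d_G(u,v)$ and $d_G(u',v')$ are at least $(\log_2k)/2$. If the inner product exceeded $\eta$ throughout this event, its mean would be at least $\eta-6k^{-1/2}$. This is impossible when $k>144/\eta^2$. So some outcome in the event has inner product at most $\eta$.

Fix that outcome, and let $(\mathfrak F_1,\mathfrak F_2)$ equal $(\mu_u,\mu_{u'})$ or $(\mu_v,\mu_{v'})$ with probability $1/2$ each. By (A4) their correlation is at most $\eta$. By (A10),

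$$
d_W(\mathfrak F_1,\mathfrak F_2)\le At\epsilon,\qquad\min_j\mathrm{var}(\mathfrak F_j)\ge A^{-1}\epsilon^2\log k. \tag{A12}
$$

Take $N=N_0$, so that $\epsilon$ is of order $k^{-7/2}$, and choose the least $k$ with $At\epsilon\le\delta$. For small $\delta$, $\epsilon$ is of order $\delta/t$ and $\log k$ is of order $\log(1/\delta)$. ∎

### A.5. Proof of Theorem 4

Let $\tilde\Sigma$ be the estimator computed from the true $f_{ij}$. It is a $U$-statistic of degree two with mean $\Sigma$, and the entries of its kernel are bounded by $1/2$. By Hoeffding (1948), each entry has variance at most $1/n$, and $n^{1/2}(\tilde\Sigma-\Sigma)$ has the stated Gaussian limit.

Put $\epsilon_{ilj}=\|\hat f_{ij}\ominus\hat f_{lj}-f_{ij}\ominus f_{lj}\|$. All differences have norm at most one, so

$$
|\hat\Sigma_{jk}-\tilde\Sigma_{jk}|\le\frac1{n(n-1)}\sum_{i<l}(\epsilon_{ilj}+\epsilon_{ilk}).
$$

The distance $\rho$ between $(\hat f_{ij},\hat f_{lj})$ and $(f_{ij},f_{lj})$ satisfies $E\rho^2\le4b_N^2$. So (A9) and Jensen's inequality give $E\epsilon_{ilj}^2\le Am^2e_N^2$. Minkowski's inequality proves (10), and Slutsky's lemma gives the limit.

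For the final assertion, use (8) when the true distance is positive and $\epsilon_{ilj}\le\rho$ when it is zero. Cauchy–Schwarz then gives

$$
E\epsilon_{ilj}\le2b_N+Am\,b_N\big[E\{\log(2m/D_j);\,D_j>0\}\big]^{1/2}=O(b_N).\qquad∎
$$

### A.6. Proof of Theorem 5

For the lower bound, use the unsmoothed measures of Section A.4 with $\eta=1/2$ and the largest $k$ such that $N_0\le N$. Then $k$ is of order $N^{1/4}$, and (A12) gives $L^2\ge A^{-1}\log N$ for large $N$. For the remaining $N$, comparing a variable that takes two equally likely values with one of those values gives $L^2\ge1/2$.

For the upper bound, we first obtain a difference map with squared Lipschitz constant $A(m+\log N)$. By Lemmas 1 and 2 and scaling, it suffices to prove (4) with this constant for an expanding network on which $1<D<4$. Put $\mathcal R=\sum_{\{z,z'\}}\beta\rho^2$.

*Step 1: a Markov chain.* Let $z_t=(\mu_t,\nu_t)$ be the stationary chain with jump rates $\beta(z,z')/\alpha(z)$. Its generator is self-adjoint and commutes with reversal. By (3), its semigroup contracts odd functions in $L^2(\alpha)$ by the factor $e^{-t}$. Define the mixtures $\mu_z^t=E(\mu_t\mid z_0=z)$ and $\nu_z^t=E(\nu_t\mid z_0=z)$. The function $(\mu,\nu)\mapsto\mu(Q)-\nu(Q)$ is odd for every set $Q$. Thus, for any fixed countable partition of $\mathbb R^m$,

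$$
\sum_z\alpha(z)\sum_Q\{\mu_z^t(Q)-\nu_z^t(Q)\}^2\le2e^{-2t}. \tag{A13}
$$

Choose optimal couplings $\gamma_{zz'}$ between the first components $\mu,\mu'$ of $z,z'$, with $\gamma_{z'z}$ the transpose of $\gamma_{zz'}$. Start a particle at $X_0\sim\mu_0$ and move it by these couplings whenever the chain jumps. Then $(z_t,X_t)$ is a finite stationary reversible chain, and the law of $X_t$ given $z_0=z$ is $\mu_z^t$. The spectral theorem and $1-e^{-x}\le x$ give

$$
E|X_t-X_0|^2\le2t\sum_{\{z,z'\}}\beta(z,z')\,d_W^2(\mu,\mu').
$$

Define $Y_t$ likewise from the second components, and put $b(z)^2=E(|X_t-X_0|^2+|Y_t-Y_0|^2\mid z_0=z)$. Then $\sum\alpha b^2\le2t\mathcal R$.

*Step 2: a partition adapted to each pair.* Fix nested dyadic partitions of $\mathbb R^m$ whose cubes at level $l=0,\dots,l_0$ have diameter $2^l/16$. Here $l_0$ is the least integer with $2^{l_0}/16\ge N^{1/2}$. Given $z$, call a cube *near* if its distance from the atoms of $z$ is less than its diameter. Start with the near cubes of level $l_0$, and keep splitting near cubes of positive level.

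The resulting disjoint family $\mathcal Q_z$ covers all points at distance less than $N^{1/2}$ from the atoms. The diameter of each member is at most the larger of $1/16$ and its distance from the atoms. Each member lies within four of its own diameters of some atom. Comparing volumes therefore gives $|\mathcal Q_z|\le2N\,17^m(l_0+1)$.

Put $c(z)=\sum_{Q\in\mathcal Q_z}|\mu_z^t(Q)-\nu_z^t(Q)|$. By Cauchy–Schwarz and (A13) at each level,

$$
\sum\alpha c^2\le4N\,17^m(l_0+1)^2e^{-2t}.
$$

We can thus choose $t\le A(m+\log N)$ so that $c(z)\le1/(4N)$ with $\alpha$-probability at least $1/2$.

*Step 3: the particles must move.* Suppose that $c(z)\le1/(4N)$ and $b(z)\le1/4$, and condition on $z_0=z$. By Markov's inequality, $X_t$ lies outside the cubes of $\mathcal Q_z$ with probability at most $1/(16N)$. So we can couple $(X_0,X_t)$ with $(Y_0,Y_t)$ in such a way that $X_t$ and $Y_t$ share a cube of $\mathcal Q_z$ on an event $\Omega$ of probability at least $1-1/(2N)$. On this event,

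$$
|X_0-Y_0|\le2|X_t-X_0|+|Y_t-Y_0|+1/16.
$$

Hence $E(|X_0-Y_0|^2;\Omega)\le\{5^{1/2}b(z)+1/16\}^2<1/2$.

Label the atoms, sharing mass equally among repeated ones. The law of $(X_0,Y_0)$ restricted to $\Omega$, multiplied by $N$, is then a doubly substochastic matrix with total mass at least $N-1/2$. Such a matrix is a convex combination of partial permutation matrices, and full permutations must receive weight at least $1/2$. Therefore $D(z)^2\le2E(|X_0-Y_0|^2;\Omega)<1$, a contradiction.

It follows that $b>1/4$ with $\alpha$-probability at least $1/2$. So $2t\mathcal R\ge1/32$, and $\sum\alpha D^2\le16\le1024\,t\mathcal R$, as required.

*Step 4: removing the dimension.* Let $k=\lceil A\log N\rceil$, and let $\Phi_k$ be the difference map just obtained on $\mathcal P_N(\mathbb R^k)$. Let $\Gamma$ be a $k\times m$ matrix of independent centred Gaussian entries with variance $1/k$. Write $\Gamma z$ for the pair of image measures. Define the odd map $F(z)=\Phi_k(\Gamma z)$, regarded as a square-integrable Hilbert-valued function of $\Gamma$.

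Since $E|\Gamma x|^2=|x|^2$, Minkowski's inequality gives $E\rho(\Gamma z,\Gamma z')^2\le\rho(z,z')^2$. So $F$ is $A(\log N)^{1/2}$-Lipschitz. By the chi-squared tail bound, as in Johnson & Lindenstrauss (1984), with probability at least $1/2$ none of the $N^2$ distances between the two clouds of $z$ shrinks by more than a factor of two. Hence $\|F(z)\|^2\ge D(z)^2/8$. Now apply (A2) and Theorem 1. ∎

## References

Andoni, A., Naor, A. & Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* **51**, 657–700.

Bołbotowski, K. & Bouchitté, G. (2024). Kantorovich–Rubinstein duality theory for the Hessian. Preprint.

Bourarach, N., Heck, G. & Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

Daniels, H. E. (1944). The relation between measures of correlation in the universe of sample permutations. *Biometrika* **33**, 129–135.

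Ding, J., Lee, J. R. & Peres, Y. (2013). Markov type and threshold embeddings. *Geom. Funct. Anal.* **23**, 1207–1229.

Dubey, P. & Müller, H.-G. (2020). Functional models for time-varying random objects. *J. R. Statist. Soc. B* **82**, 275–327.

Fournier, N. & Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields* **162**, 707–738.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Johnson, W. B. & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26**, 189–206.

Lasry, J.-M. & Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* **55**, 257–266.

Letrouit, C. & Mérigot, Q. (2026). Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029.

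Linial, N., London, E. & Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica* **15**, 215–245.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**, 3284–3305.

Marcus, A. W., Spielman, D. A. & Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* **47**, 2488–2509.

Naor, A. (2014). Comparison of metric spectral gaps. *Anal. Geom. Metr. Spaces* **2**, 1–52.

Naor, A. (2021). An average John theorem. *Geom. Topol.* **25**, 1631–1717.

OpenAI (2026). Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math.

Petersen, A. & Müller, H.-G. (2019). Wasserstein covariance for multiple random densities. *Biometrika* **106**, 339–351.

Soto, C. J., Wang, C., Huang, Y. & Chen, X. (2026). Intrinsic Riemannian cross-covariance for manifold-valued random objects. arXiv:2606.10212.

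Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–439.

Wang, W., Slepčev, D., Basu, S., Ozolek, J. A. & Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* **101**, 254–269.
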